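# IslandPlace: Constant-Factor Materialization Cost for Prefix Key–Value Placement under Metric Transfer Costs and Augmented Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prefix Key–Value (KV) placement decides which prompt prefixes each worker of a Large Language Model (LLM) cluster keeps. Every other chunk must be fetched or recomputed. The known guarantees bound the cost that a placement saves, and leave the cost that it still pays uncontrolled. We give IslandPlace, a constant-factor approximation for the cost paid, assuming that fetch costs are proportional to a metric on the workers and allowing extra memory. For every fixed $\varepsilon\in(0,1]$, it runs in deterministic polynomial time and pays $O(\varepsilon^{-3}\log^2(2/\varepsilon))$ times the optimum for budgets $k_h$. Worker $h$ stores at most $(e+\varepsilon)k_h+2^{O(1/\varepsilon)}D$ chunks, where $D$ is the longest prompt length. A constant factor in memory is necessary: for some $\delta>0$, no polynomial cost ratio is achievable in polynomial time with $(1+\delta)k_h$ memory unless P = NP. We also compare with placements that shard prefixes freely. On ultrametric networks whose per-chunk costs do not depend on the chunk, staying within a constant factor of their cost takes a worst-case memory factor of exactly $e$ for large budgets. Finally, we obtain a constant-factor approximation for metric facility location with hierarchical costs and facility-specific multipliers.

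## I. Introduction

LLM engines keep the KV state of shared prompt prefixes so that later requests can skip prefill [2], [3]. In a cluster, a worker can also fetch that state from a peer [4]. Wang and Buyya [1] formulated the resulting planning problem. Each worker has a memory budget and holds a *prefix-complete* target, which contains every ancestor of each of its chunks. A missing chunk costs the cheaper of recomputation and transfer. Their planner, PrefixPlace, obtains at least half of the optimal *saving* over recomputing everything.

A request, however, waits for the cost that remains. Suppose the best placement removes 99% of the recomputation cost. A placement with half of that saving pays about fifty times the optimum. Even one with 98% of that saving pays almost three times the optimum. This leaves a basic question: *can a planner come within a constant factor of the best materialization cost, and how much memory does that take?*

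For independent objects in a metric network, room for one extra object per cache is enough [5]. This suggests that one extra prompt per worker should suffice here. We prove that it does not, unless P = NP. The obstacle is that the holders of a chunk must be a subset of the holders of its parent. Clustering each chunk separately breaks this nesting. Clustering down the prefix tree preserves it, but can lose distance at every depth.

IslandPlace avoids that loss through a dichotomy in the fractional solution. At each distance scale, the well-served workers form connected components. A narrow component stays narrow for all deeper chunks, so it can keep one holder from then on. A wide component contains enough fractional mass that a small random sample is likely to serve it. This yields nested holders that ignore the budgets. A second rounding step moves them to workers that have room.

The paper makes three contributions.

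- **A constant factor for the cost paid.** Under metric transfer costs, IslandPlace has a cost ratio that depends only on $\varepsilon$. It uses memory $(e+\varepsilon)k_h+2^{O(1/\varepsilon)}D$, where $D$ is the longest prompt length in chunks (Theorem 3). Demands, budgets, and recomputation profiles are arbitrary. To our knowledge, this is the first constant-factor guarantee for this objective with a constant memory factor.
- **Limits on memory.** A memory factor $1+\delta$ is NP-hard to achieve for some $\delta>0$, at any polynomial cost ratio (Theorem 2). Against sharded placements, the factor $e$ is exact for large budgets on ultrametric networks with chunk-independent fetch costs and boundedly varying recomputation costs (Theorem 4).
- **Priced memory and changing demand.** The same rounding gives a randomized $O(1)$-approximation for metric hierarchical facility location with a separate multiplier at each facility (Theorem 5). A constant was known for equal multipliers [9]. For general multipliers, the best bound we know of is doubly logarithmic in the number of clients [10]. The rounding also gives sublinear approximate regret over epochs (Corollary 1).

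Section II states the problem, Section III develops the decomposition, and Section IV gives the algorithm and the hardness result. Section V compares with two other benchmarks. Sections VI and VII cover related work and open questions.

## II. Problem Setting

### A. Prefix tree, demand, and targets

We use the model of [1]. A set $V$ of $n$ equal-sized chunks forms a tree below a free dummy root. The children of the dummy root are *top chunks*. Every other chunk $b$ has a parent $\mathrm{par}(b)\in V$. A root path contains at most $D$ chunks.

There is a set $\mathcal M$ of $M\ge2$ workers. Worker $h$ has an integer budget $k_h$, which our algorithms may cap at $n$. A placement $\boldsymbol T=(T_h)$ gives each worker a prefix-complete target, and $H_b=\{h:b\in T_h\}$ is the holder set of $b$.

Worker $m$ has demand $\Lambda_m(b)\ge0$ for chunk $b$. A request needs a whole root path, so $\Lambda_m(b)\le\Lambda_m(\mathrm{par}(b))$.

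We use the following **preorder fact**. If $I$ is an interval in the preorder of a rooted forest, every ancestor of a member of $I$ is either in $I$ or a proper ancestor of the first member of $I$. This holds because subtrees are contiguous in preorder.

### B. Compute and transfer cost model

Recomputing $b$ at $m$ costs an arbitrary $w_m(b)\ge0$. We assume **metric transfer costs**: fetching $b$ from $h$ costs
$$f_{m\leftarrow h}(b)=c_m(b)\,d(m,h),$$
where $d$ is a metric on $\mathcal M$ and the factors $c_m(b)>0$ are arbitrary. The requester-side model of [1], with positive fetch costs, is the uniform metric. The grouped topology evaluated there is an *ultrametric*, meaning that $d(u,z)\le\max\{d(u,h),d(h,z)\}$ for all $u,h,z$. Arbitrary pairwise cost tables, which [1] also allows, are outside our scope.

The materialization cost is
$$C(\boldsymbol T)=\sum_{m,b}\Lambda_m(b)\min\{w_m(b),\,c_m(b)\,d(m,H_b)\},\tag{1}$$
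with $d(m,\emptyset)=\infty$. The objective of [1] is the all-recompute cost minus $C$. We write OPT for the minimum of $C$ over prefix-complete placements with $|T_h|\le k_h$ for all $h$. The closed ball of radius $r$ around $u$ is $B(u,r)$.

## III. Optimization Model and Structural Decomposition

### A. Fractional placement

Let each worker $h$ choose a distribution $\mu_h$ over its targets of size at most $k_h$, and let $x_b(h)$ be the probability that the target contains $b$. Let $\mathcal X$ be the polytope of these vectors $x$. They satisfy
$$x_b(h)\le x_{\mathrm{par}(b)}(h),\qquad \sum_b x_b(h)\le k_h.\tag{2}$$
Write $x_b(Y)=\sum_{h\in Y}x_b(h)$, and define
$$\varphi_{m,b}(x)=\int_0^{w_m(b)}\big[1-x_b\big(B(m,y/c_m(b))\big)\big]_+\,dy,\qquad \Phi(x)=\sum_{m,b}\Lambda_m(b)\varphi_{m,b}(x).$$

**Lemma 1 (Relaxation).** *The function $\Phi$ is convex and $\min_{\mathcal X}\Phi\le\mathrm{OPT}$. A minimizer, with distributions $\mu_h$ of polynomial support, can be computed in polynomial time.*

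*Proof.* On integral points $\Phi$ equals $C$. Each $\varphi_{m,b}$ is a nonnegative combination of at most $M$ terms $[1-x_b(Y)]_+$, so it is convex and expressible in a linear program.

To describe $\mathcal X$, use the rooted-tree dynamic program of [1]. Number the chunks $b_1,\dots,b_n$ in preorder, and let $\mathrm{next}(i)$ be the first position after the subtree of $b_i$. State $(i,j)$ has a skip arc to $(\mathrm{next}(i),j)$. If $j\ge1$, it also has an arc to $(i+1,j-1)$ that takes $b_i$.

Paths from $(1,k_h)$ to position $n+1$ correspond exactly to targets of size at most $k_h$. Thus $x_b(h)$ is the amount of a unit flow on the arcs that take $b$, and path decomposition gives $\mu_h$. ∎

### B. Drafts

A draft records approximately where each replica should be, and whose memory pays for it.

A **draft** is a rooted forest whose nodes are called *copies*. Each tree has a *center* $z\in\mathcal M$. Each copy $v$ in that tree has three attributes.

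- A *label* $b(v)\in V$. Roots are labelled by top chunks, and the parent of $v$ is labelled $\mathrm{par}(b(v))$.
- A *radius* $\rho_v\ge0$, at least the radius of its parent. The *region* of $v$ is $B_v=B(z,\rho_v)$.
- A *sponsor* $\nu_v$, which is a probability distribution on $B_v$.

Labels may repeat. The *load* of worker $h$ is $\ell_h=\sum_v\nu_v(h)$. A placement **realizes** the draft if, for every copy $v$, some worker in $B_v$ holds $b(v)$. Such a placement satisfies
$$d(m,H_b)\le\mathrm{reach}(m,b):=\min_{v:\,b(v)=b}\ \max_{h\in B_v}d(m,h),$$
where an empty minimum is $\infty$.

### C. Island decomposition

Fix an integer $L\ge2$ and a vector $x\in[0,1]^{V\times\mathcal M}$ with $x_b\le x_{\mathrm{par}(b)}$. Let $A_h$, for $h\in\mathcal M$, be independent random prefix-complete sets, called *anchors*, such that
$$\Pr[b\in A_h]\ge x_b(h)/L.\tag{3}$$
Let $r_b(m)$ be the least $r\ge0$ with $x_b(B(m,r))\ge1-1/L$, or $\infty$ if there is none.

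Let $N$ be the least positive integer with $e^{-N/(2L)}\le1/(16N)$, and put $K=8N=O(L\log L)$. Let $d_{\min}$ be the smallest positive distance. Define scales $R_i=K^iR_0$ with $R_0=d_{\min}/(4K+2)$. The *levels* $i$ run from $0$ to the first $i_{\max}$ with $R_{i_{\max}}\ge\mathrm{diam}(\mathcal M)$.

The graph $G_{b,i}$ has vertex set $\{u:r_b(u)\le R_i\}$, and joins vertices at distance at most $2R_i$. It is a subgraph of both $G_{b,i+1}$ and $G_{\mathrm{par}(b),i}$. An **island** $(U,i)$ of $b$ is a component $U$ of $G_{b,i}$ whose diameter under $d$ is at most $KR_i$.

We now build a draft. For every $h$, start with a copy of the forest $A_h$, with center $h$, radius $0$, and sponsors concentrated on $h$.

Then process the chunks from parents to children, and the islands of each chunk by increasing level. Island $(U,i)$ of $b$ receives a *representative* copy by the first rule that applies.

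1. If an island $(U',i')$ of $b$ with $i'<i$ and $U'\subseteq U$ has a representative, reuse it.
2. If $b$ is a top chunk, create the root of a new tree with any center in $U$.
3. If $U$ lies in a level-$i$ island of $\mathrm{par}(b)$ that has a representative, create a child of that representative.
4. If $\mathrm{par}(b)\in A_z$ for some $z$ with $d(z,U)\le KR_i$, create a child of that anchor copy.

If no rule applies, the island has no representative. A newly created copy has label $b$ and radius $(2K+1)R_i$. Its sponsor is $x_b$ restricted to $B(u,R_i)$ and normalized, for an arbitrary $u\in U$.

**Lemma 2 (Sponsor bound).** *This construction gives a draft. A representative of $(U,i)$ has radius at most $(2K+1)R_i$, and its center $z$ satisfies $U\subseteq B(z,2KR_i)$. For all $b$ and $h$,*
$$\sum_{v:\,b(v)=b}\nu_v(h)\le\mathbf 1\{b\in A_h\}+\frac{x_b(h)}{1-1/L}.\tag{4}$$

*Proof.* The claim about representatives follows by induction. The radius bound is immediate. Under Rule 1, every point of $U$ is within $2KR_{i-1}+KR_i\le2KR_i$ of the center. Rule 3 keeps the center and passes to a subset of the earlier island. Under Rules 2 and 4, the center is within $KR_i$ of a set of diameter at most $KR_i$.

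Consequently each new sponsor is supported in its copy's region, and radii do not decrease from parent to child. So the construction is a draft.

Suppose islands $(U',i')$ and $(U,i)$ of $b$, with $i'\le i$, both create copies, and their sponsor balls $B(u',R_{i'})$ and $B(u,R_i)$ meet. Then $u'$ is a vertex of $G_{b,i}$ within $2R_i$ of $u$, so $U'\subseteq U$. If $i'<i$, Rule 1 would have applied to $(U,i)$. Hence the two islands coincide.

The sponsor balls created for $b$ are therefore disjoint. Each has $x_b$-mass at least $1-1/L$, which gives (4). ∎

The next lemma is the central step. Its bound depends neither on the depth of the prefix tree nor on the number of scales.

**Lemma 3 (Depth-independent reach).** *For all $m$ and $b$ with $r_b(m)<\infty$,*
$$\mathbb E\,\mathrm{reach}(m,b)\le10K^2\,r_b(m).$$

*Proof.* Write $r=r_b(m)$, and let $i_0$ be the first level with $R_{i_0}\ge r$. For $i\ge i_0$, worker $m$ is a vertex of $G_{a,i}$ for every chunk $a$ on the root path of $b$, including $b$. Let $U_{a,i}$ be its component. If $(U_{b,i},i)$ is an island with a representative, Lemma 2 gives
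$$\mathrm{reach}(m,b)\le(4K+1)R_i.\tag{5}$$

Call level $i\ge i_0$ *safe* if every $U_{a,i}$ on this path is an island. Rules 1–3 then supply representatives all the way down, so (5) holds. Level $i_{\max}$ is safe.

If $r=0$, level $0$ is safe because its graphs have no edges. Then (5) puts the reach below $d_{\min}$, so the reach is zero. Assume from now on that $r>0$. Then $r\ge d_{\min}>R_0$, so $R_{i_0}\le Kr$.

For an unsafe level $i$, let $a_i$ be the deepest chunk on the path for which $U_{a_i,i}$ is not an island. This chunk depends only on $x$, and not on the anchors. Define the annulus
$$Y_i=\{h:R_i<d(m,h)\le KR_i\}.$$
Let $E_i$ be the event that no $z\in Y_i$ has $a_i\in A_z$. For a safe level, let $E_i$ be the empty event.

*Outside $E_i$, (5) holds.* Let $i$ be unsafe, and take $z\in Y_i$ with $a_i\in A_z$. If $a_i=b$, the anchor copy itself gives (5). Otherwise, the components of $m$ for all later chunks on the path are islands. Rule 4 is available to the first of them, and Rule 3 is then available to each subsequent one. So $(U_{b,i},i)$ has a representative.

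*The event $E_i$ is unlikely.* The component $U_{a_i,i}$ has diameter greater than $8NR_i$. It therefore contains a path from $m$ to a vertex at distance greater than $4NR_i$, with steps of length at most $2R_i$.

For $j=1,\dots,N$, let $u_j$ be the first vertex of this path with $d(m,u_j)\ge4jR_i$. Then $d(m,u_j)<(4j+2)R_i$. All points of $B(u_j,R_i)$ thus have distance from $m$ in $[(4j-1)R_i,(4j+3)R_i)$. These $N$ balls are disjoint and lie in $Y_i$, and each has $x_{a_i}$-mass at least $1/2$. By (3),
$$\Pr[E_i]\le e^{-x_{a_i}(Y_i)/L}\le e^{-N/(2L)}\le\frac1{2K}.$$

The annuli are disjoint, so the events $E_i$ are independent. Applying (5) at the first level whose event does not occur gives
$$\mathrm{reach}(m,b)\le X_{m,b}:=(4K+1)\sum_{i=i_0}^{i_{\max}}R_i\prod_{j=i_0}^{i-1}\mathbf 1\{E_j\}.\tag{6}$$
Finally,
$$\mathbb E X_{m,b}\le(4K+1)R_{i_0}\sum_{j\ge0}K^j(2K)^{-j}\le2(4K+1)Kr\le10K^2r.\qquad∎$$

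## IV. Algorithms and Planner Operation

### A. Realizing a draft

Storing each tree at its center could overload that worker. Storing each copy at a worker drawn from its sponsor would break prefix-completeness. We first cut the draft into small trees, and then store geometrically growing parts of each tree at its sponsors. Both steps use a standard rounding argument of Beck–Fiala type [13], [14].

**Lemma 4 (Choosing outcomes).** *Consider finitely many random vectors in $\mathbb R_{\ge0}^{\mathcal M}$ with explicit finite distributions, all of whose outcomes have $\ell_1$-norm at most $P$, where $P>0$. In polynomial time one can choose an outcome of each so that their sum exceeds its expectation by at most $P$ in every coordinate.*

*Proof.* Give each outcome $\xi$ of each vector a variable $y_\xi$, initially its probability. Keep the variables of each vector summing to one, and freeze variables that reach $0$ or $1$. For each *active* coordinate $h$, preserve $\sum_\xi y_\xi\xi(h)$. Initially all coordinates are active. Deactivate $h$ once
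$$\sum_{\xi\text{ fractional}}(1-y_\xi)\,\xi(h)\le P.$$
After this, coordinate $h$ can increase by at most $P$.

Suppose $F>0$ fractional variables remain, belonging to $F'<F$ vectors. The displayed expressions sum over $h$ to at most $P(F-F')$, so fewer than $F-F'$ coordinates are active. There are thus fewer than $F$ equations to preserve. We can move in their kernel until another variable is frozen, and repeat. ∎

From now on let $P=4LD\cdot4^L$. In a tree with $s$ copies, *number* the copies $1,\dots,s$ by nondecreasing radius, with ancestors first among ties. Every initial segment of this numbering is closed under ancestors, and the regions satisfy $B_1\subseteq\dots\subseteq B_s$.

**Lemma 5 (Small trees).** *A draft with loads $\ell_h$ can be converted in polynomial time into a draft with loads at most $(1+4/L)\ell_h+P$ whose trees have at most $P+D$ copies each. Every placement that realizes the new draft realizes the old one.*

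*Proof.* Consider one tree with $s$ copies. Put $s_j=2LD\cdot2^{jL}$, and let $J$ be the first index with $s_J\ge s$. For even $t\le s$, let
$$\bar\nu_t=\frac2t\sum_{t/2<p\le t}\nu_p.$$
This is a distribution on $B_t$.

*Blocks.* We build partitions $\Pi_0,\dots,\Pi_J$ of the tree into preorder intervals, called blocks. The partition $\Pi_0$ has one block. To obtain $\Pi_{j+1}$, cut each block of $\Pi_j$ after every $P$-th of its copies numbered at most $s_{j+2}$. Each block of $\Pi_j$ then contains at most $P$ copies numbered at most $s_{j+1}$. The step from $\Pi_j$ to $\Pi_{j+1}$ makes at most $s_{j+2}/P=2^{jL}/2$ cuts, so
$$|\Pi_{j+1}|\le2\cdot2^{jL}=\frac{s_j}{LD}.\tag{7}$$

Treat blocks of different partitions as distinct. Each $I\in\Pi_j$ will receive a threshold $t_I\in\{2s_j,4s_j,\dots,2^Ls_j\}$.

*New trees.* For the block $I$ of $\Pi_0$, output the copies numbered at most $t_I$, unchanged.

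For each $I\in\Pi_j$ with $t_I<s$, and each $I'\in\Pi_{j+1}$ inside $I$, output another tree with the same center. It consists of:

- (a) the copies of $I'$ numbered in $(t_I,t_{I'}]$, unchanged;
- (b) duplicates of the copies of $I'$ numbered at most $t_I$, with radius $\rho_{t_I}$ and sponsor $\bar\nu_{t_I}$;
- (c) duplicates of the proper ancestors of the preorder-first copy of $I'$, with radius $\rho_{t_I}$ and sponsor $\bar\nu_{s_j}$.

By the preorder fact, this set is closed under ancestors, and so is its part of types (b) and (c). Radii are therefore monotone. Sponsors lie in their regions because $s_j\le t_I$. The tree has at most $P+D$ copies.

Along the blocks containing a given copy, the thresholds increase strictly and end above $s$. Hence every original copy appears unchanged exactly once. This proves the claim about realization, and the unchanged copies contribute load $\ell_h$.

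*Load of the duplicates.* By (7), for each $j$ with $s_j<s$, type (c) contributes a load vector of at most
$$\frac{s_j}L\,\bar\nu_{s_j}=\frac2L\sum_{s_j/2<p\le s_j}\nu_p.$$
These ranges of $p$ are disjoint. Over all $j$ and all trees, type (c) adds at most $2\ell_h/L$.

If block $I$ chooses threshold $t<s$, its type (b) load vector is $|\{p\in I:p\le t\}|\,\bar\nu_t$, which has norm at most $P$. If it chooses $t\ge s$, the vector is zero.

Choose each threshold uniformly among its $L$ values. A given value $t<s$ belongs to one partition, and its expected contribution over that partition is
$$\frac tL\,\bar\nu_t=\frac2L\sum_{t/2<p\le t}\nu_p.$$
These ranges are again disjoint, so the expected total is at most $2\ell_h/L$. Apply Lemma 4 to all blocks of all trees together. It fixes the thresholds with an additional load of at most $P$. ∎

**Theorem 1 (Realization).** *Given a draft with loads $\ell_h$ and a fixed $L\ge2$, one can compute in polynomial time a prefix-complete placement that realizes it and satisfies*
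$$|T_h|\le e(1+7/L)\,\ell_h+8P.$$
*A worker with zero load stores nothing.*

*Proof.* Apply Lemma 5, and call the new loads $\ell'_h$. Let $\gamma=1+1/L$, so that $2\le\gamma^L\le e$.

For a new tree with $s$ numbered copies, choose a residue modulo $L$ uniformly. For every integer $j\ge-L$ in that residue class with $\gamma^j<s$, form a *job* from the copies numbered at most $\gamma^{j+L}$. Draw $y$ uniformly from $[\gamma^{j-1},\gamma^j)$, and store the job's labels at a worker drawn from $\nu_{\lfloor y\rfloor+1}$. The labels of a job form a prefix-complete set.

Every outcome realizes the tree. Indeed, copy $p$ belongs to the job with $\gamma^j<p\le\gamma^{j+L}$. For that job $\lfloor y\rfloor+1\le p$, so its worker lies in $B_p$.

The interval $[\gamma^{j-1},\gamma^j)$ has length $\gamma^{j-1}/L$. The expected vector of job sizes assigned to the workers is therefore at most
$$\sum_{j:\,\gamma^j<s}\frac1L\cdot\gamma^{j+L}\cdot\frac{L}{\gamma^{j-1}}\int_{\gamma^{j-1}}^{\gamma^j}\nu_{\lfloor y\rfloor+1}\,dy\ \le\ \gamma^{L+1}\sum_{p=1}^s\nu_p.$$

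In any outcome, the last job has size at most $s$. The earlier jobs have size bounds below $s$ that decrease by factors $\gamma^L\ge2$. The total is at most $3s\le3(P+D)$.

Generate all worker draws of one tree from a single uniform variable, using inverse distribution functions. This preserves the expectation and leaves polynomially many outcomes. Lemma 4 now selects one outcome per tree, with
$$|T_h|\le\gamma^{L+1}\ell'_h+3(P+D)\le e(1+7/L)\,\ell_h+8P.$$
Neither step uses a worker outside the supports of the original sponsors. ∎

### B. Joint placement: hardness with nearly exact memory

The multiplicative loss in memory cannot be replaced by an additive one.

**Theorem 2 (A constant memory factor is necessary).** *There is a constant $\delta>0$ such that the following holds for every constant $g$ and every polynomial $\alpha$. Unless P = NP, no polynomial-time algorithm always returns a prefix-complete placement with*
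$$C(\boldsymbol T)\le\alpha(nM)\cdot\mathrm{OPT}\qquad\text{and}\qquad|T_h|\le(1+\delta)k_h+g\ \text{ for all }h.$$
*This holds even with $D=6$, equal budgets, a single recomputation cost, and an ultrametric with two nonzero distances.*

*Proof.* We use the gap hardness of vertex cover in cubic graphs [15], [16]. For some $\delta_0>0$, given a cubic graph on $q$ vertices and an integer $\tau\le q$, it is NP-hard to distinguish a minimum cover of size at most $\tau$ from one of size greater than $\tau+\delta_0q$.

Identify the vertices with $\mathbb Z_q$. Create $q$ groups, where group $i$ has a *front* worker $u_i$ and a *back* worker $u'_i$. Distances are $1$ within a group and $\Gamma$ between groups, where $\Gamma>9q^2\max\{1,\alpha(nM)\}$. Set $c\equiv1$, $w\equiv\Gamma^2$, and every budget to $9q$.

For each shift $s\in\mathbb Z_q$, create a gadget. It has a *trunk* path of four chunks. Below the end of the trunk, each graph edge has one *branch* chunk followed by one *tail* chunk.

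In gadget $s$, group $a+s$ plays vertex $a$. Its front worker requests the trunk at rate $\Gamma$. For each edge at $a$, it also requests the path to the branch at rate $1$, and the path to the tail at rate $1/\Gamma$.

Finally, add private top chunks, each requested only by its owner at rate $\Gamma$. A front worker owns $2q+3\tau$ of them, and a back worker owns $15q/2-7\tau$.

*Suppose a cover $X$ of size $\tau$ exists.* Store the private chunks at their owners. In each gadget, place the remaining chunks as follows.

- Every front worker stores the trunk.
- For $a\in X$, the back worker playing $a$ stores the trunk and the three branches at $a$.
- For $a\notin X$, the front worker playing $a$ stores those three branches.
- Each tail goes to the back worker of a fixed endpoint in $X$.

Every group plays every vertex once. A front worker thus stores $7q-3\tau$ gadget chunks, and a back worker stores $7\tau+3q/2$. With the private chunks, each stores exactly $9q$.

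Each triple of a gadget, a vertex, and an incident edge costs at most $2$ for the branch and $1$ for the tail. So $\mathrm{OPT}\le9q^2$, and the algorithm returns cost below $\Gamma$.

*Conversely, consider any prefix-complete placement of cost below $\Gamma$.* Every private chunk is at its owner, and every trunk is at every front worker. Each branch is in the groups of both its endpoints, and each tail is stored somewhere.

Count a stored chunk with weight $2$ at a front worker and weight $1$ at a back worker. In one gadget, let $X$ be the set of vertices whose back worker holds the whole trunk.

- The front trunks weigh $8q$.
- For $a\in X$, the back trunk and the three incident branches weigh at least $7$.
- For $a\notin X$, the three incident branches are at the front worker and weigh $6$.
- Each tail adds at least $1$. An edge with no endpoint in $X$ adds at least $2$, because its tail is either at a front worker, or at the back worker of a third group together with an uncounted branch.

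The size of $X$ plus the number of uncovered edges is at least the minimum cover size $\tau^*$. Each gadget therefore weighs at least $31q/2+\tau^*$. The private chunks weigh $q(23q/2-\tau)$, so the total is at least $27q^2+q(\tau^*-\tau)$.

The worker weights sum to $3q$. If $\tau^*>\tau+\delta_0q$, some worker stores more than $(1+\delta_0/27)\,9q$ chunks. For $\delta=\delta_0/28$ and large $q$, this exceeds the allowed memory. In that case the algorithm must return cost at least $\Gamma$, so it distinguishes the two cases. ∎

### C. IslandPlace: the approximation guarantee

> **Algorithm 1: IslandPlace.**
> **Require:** prefix tree, budgets, demand, costs, and $\varepsilon\in(0,1]$.
> **Ensure:** one prefix-complete target per worker.
> 1. Set $L=\lceil30/\varepsilon\rceil$. Compute $x$ and $(\mu_h)$ by Lemma 1.
> 2. Independently for each $h$, draw a target from $\mu_h$. Cut its preorder into $L$ intervals, possibly empty, of at most $\lceil k_h/L\rceil$ chunks. Let $A_h$ be a uniformly chosen interval together with its ancestors.
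> 3. Build the draft of Section III-C from $x$ and $(A_h)$.
> 4. Return the placement given by Theorem 1.

**Theorem 3 (Main result).** *Assume metric transfer costs. For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm returns a prefix-complete placement with*
$$C(\boldsymbol T)\le\alpha_\varepsilon\cdot\mathrm{OPT},\qquad\alpha_\varepsilon=O\big(\varepsilon^{-3}\log^2(2/\varepsilon)\big),$$
*and, for every worker $h$,*
$$|T_h|\le(e+\varepsilon)\,k_h+2^{O(1/\varepsilon)}D.\tag{8}$$
*Workers with zero budget store nothing. Moreover, for any $x\in\mathcal X$, the randomized Steps 2–4 always satisfy (8), and give each pair $(m,b)$ an expected cost of at most $\alpha_\varepsilon\varphi_{m,b}(x)$ per unit of demand.*

*Proof.* The anchors satisfy (3). By the preorder fact, $|A_h|\le k_h/L+D$. Summing (4) over $b$ and using (2) gives
$$\ell_h\le(1+3/L)\,k_h+D,$$
and $\ell_h=0$ if $k_h=0$. Since $e(1+7/L)(1+3/L)\le e+\varepsilon$, Theorem 1 yields (8).

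Fix $(m,b)$, and abbreviate $w=w_m(b)$, $c=c_m(b)$, and $r=r_b(m)$. For $y<cr$, the integrand of $\varphi_{m,b}$ exceeds $1/L$. Hence
$$\varphi_{m,b}(x)\ge\min\{w,cr\}/L.$$

Bound the cost of this pair by $w$ if $cr\ge w$, by $0$ if $r=0$, and otherwise by $cX_{m,b}$ from (6). By the proof of Lemma 3, this bound is always valid and has expectation at most $10K^2L\,\varphi_{m,b}(x)$. Set $\alpha_\varepsilon=10K^2L$.

It remains to remove the randomness. The demand-weighted sum of these bounds dominates $C(\boldsymbol T)$ and has expectation at most $\alpha_\varepsilon\Phi(x)\le\alpha_\varepsilon\mathrm{OPT}$. By (6), it is a sum of polynomially many products in which each random factor depends on a different anchor. Each anchor has polynomial support. We can therefore compute conditional expectations exactly, and fix the anchors one at a time without increasing the expectation. ∎

In particular, suppose every worker with positive budget can hold a longest prompt. Taking $\varepsilon=1$ then gives cost $O(\mathrm{OPT})$ with memory $O(k_h)$.

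### D. Planner operation and epoch updates

Steps 2–4 never inspect $\Lambda$, $w$, or $c$. They can therefore run before an epoch's demand is known.

**Corollary 1 (Approximate regret).** *Fix the prefix tree, metric, and budgets. Consider $\tau$ epochs whose demands and costs are fixed in advance, but are revealed only after each epoch's placement is chosen. Suppose each epoch has all-recompute cost at most $W$. A randomized online planner satisfies (8) in every epoch and has expected total materialization cost at most*
$$\alpha_\varepsilon\Big(\mathrm{OPT}_{\rm static}+O\big(W\sqrt{\tau M\textstyle\sum_hk_h}\big)\Big).$$
*Here $\mathrm{OPT}_{\rm static}$ is the total cost of the best fixed prefix-complete placement within the budgets, and changes of placement are not charged.*

*Proof.* Run projected online gradient descent on $\mathcal X$ with the epochs' functions $\Phi$, and round each iterate by Steps 2–4. The regret of gradient descent is $O(\sqrt\tau)$ times the diameter of the domain times a bound on the subgradient norms [17].

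The diameter is at most $\sqrt{2\sum_hk_h}$. Coordinate $(b,h)$ of a subgradient has magnitude at most $\sum_m\Lambda_m(b)w_m(b)$, so the norm is at most $W\sqrt M$. The last statement of Theorem 3 completes the proof. ∎

If replanning has a bounded cost, hold each placement for $\lceil\tau^{1/3}\rceil$ epochs. The same argument then bounds both the additive term and the number of changes by $O(\tau^{2/3})$, with the other parameters fixed.

## V. Analytical Performance Evaluation

We report no experiments. This section answers two Research Questions (RQs) by comparing with other benchmarks.

### A. RQ1: how much memory does prefix-completeness itself cost?

A *sharded* placement $\boldsymbol S$ lets each worker hold any set of at most $k_h$ chunks, with cost again given by (1). On hierarchical networks, the factor $e$ of Theorem 1 is exactly the worst-case price of giving up this freedom.

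**Theorem 4 (The price is $e$).** *Suppose $d$ is an ultrametric, $c_m(b)=c_m$, and $w_m\le w_m(b)\le\kappa w_m$ for all $m$ and $b$.*

*(i) For fixed $\varepsilon\in(0,1]$, any sharded placement $\boldsymbol S$ can be converted in polynomial time into a prefix-complete placement $\boldsymbol T$ that satisfies (8) and has $C(\boldsymbol T)\le O(\kappa/\varepsilon)\,C(\boldsymbol S)$.*

*(ii) For every $\varepsilon>0$, every $\alpha\ge1$, and every function $g$, there is such an instance with $\kappa=1$, equal budgets $k$, and a sharded placement $\boldsymbol S$ with the following property. Every prefix-complete $\boldsymbol T$ with $C(\boldsymbol T)\le\alpha C(\boldsymbol S)$ has $\max_h|T_h|>(e-\varepsilon)k+g(D)$.*

*Proof of (i).* Take $L=\lceil30/\varepsilon\rceil$. The balls of an ultrametric form a laminar family, and each ball $Q$ equals $B(z,\mathrm{diam}\,Q)$ for every $z\in Q$. Write $S(Q)=\bigcup_{h\in Q}S_h$.

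Define sets $Z(Q)$ from smaller balls to larger ones. Let $Y(Q)$ be the union of $Z(Q')$ over balls $Q'\subsetneq Q$. Among prefix-complete sets $Z\supseteq Y(Q)$, let $Z(Q)$ maximize
$$|Z\cap S(Q)|-L\,|Z\setminus S(Q)|.$$
This is an additive rooted-tree problem, solved by a bottom-up recursion. Put $F(Q)=Z(Q)\setminus Y(Q)$. Comparing $Z(Q)$ with $Y(Q)$ gives
$$|F(Q)\setminus S(Q)|\le|F(Q)\cap S(Q)|/L.\tag{9}$$
Comparing it with $Z(Q)\cup Z$, for any prefix-complete $Z$, gives
$$|Z\setminus Z(Q)|\le(L+1)\,|Z\setminus S(Q)|.\tag{10}$$

Build a draft with one copy $(Q,b)$ for each $b\in F(Q)$, with label $b$ and radius $\mathrm{diam}\,Q$. If $b$ is a top chunk, this copy is a root with any center in $Q$. Otherwise $\mathrm{par}(b)\in F(Q')$ for some $Q'\subseteq Q$, and we take $(Q',\mathrm{par}(b))$ as its parent. The center always lies in $Q$, so the region of $(Q,b)$ is $Q$.

If $b\in S(Q)$, the sponsor is one worker of $Q$ that holds $b$ in $\boldsymbol S$. The other copies of $F(Q)$ use the average of these direct sponsors, which exist by (9).

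The balls containing a worker $h$ form a chain, and their sets $F(Q)$ are disjoint. Each chunk of $S_h$ therefore makes $h$ a direct sponsor at most once. By (9), $\ell_h\le(1+1/L)k_h$. Theorem 1 now gives a placement that satisfies (8) and stores all of $Z(Q)$ inside $Q$, for every ball $Q$.

The superlevel sets of $\Lambda_m$ are prefix-complete. Integrating (10) over them gives
$$\sum_{b\notin Z(Q)}\Lambda_m(b)\le(L+1)\sum_{b\notin S(Q)}\Lambda_m(b).$$
Take $Q=B(m,y/c_m)$, integrate over $y\in[0,w_m]$, and sum over $m$. This yields $\bar C(\boldsymbol T)\le(L+1)\bar C(\boldsymbol S)$, where $\bar C$ is (1) with $w_m$ in place of $w_m(b)$. The claim follows from $\bar C\le C\le\kappa\bar C$.

*Proof of (ii).* Take workers $1,\dots,D$ with $d(i,j)=\Gamma^{\max\{i,j\}}$ for $i\ne j$, where $\Gamma>\alpha kD$. Set $c\equiv1$ and $w\equiv\Gamma^{D+1}$. There are $k$ disjoint prompts of $D$ chunks each. Only worker $1$ has demand, equal to $\Gamma^{-j}$ for each chunk at depth $j$.

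Let $S_j$ consist of the depth-$j$ chunks, so that $C(\boldsymbol S)\le kD$. A placement of cost below $\Gamma$ must hold each depth-$j$ chunk at one of the workers $1,\dots,j$.

Fix such a prefix-complete placement and one prompt. Worker $1$ holds $t_1\ge1$ of its chunks. Whenever $t_l<D$, some worker of index at most $t_l+1$ holds $t_{l+1}>t_l$ of its chunks. These workers are distinct, and the sequence ends at $D$.

Give worker $1$ weight $1$, and worker $i\ge2$ weight $1/(i-1)$. Since $y\ge e\ln y$ for all $y>0$, the weighted storage of this prompt is at least
$$t_1+\sum_l\frac{t_{l+1}}{t_l}\ \ge\ e\ln t_1+e\sum_l\ln\frac{t_{l+1}}{t_l}\ =\ e\ln D.$$
The weights sum to at most $2+\ln D$. Some worker therefore stores at least $ek\ln D/(2+\ln D)$ chunks. Choose $D$ large, and then $k$ large. ∎

For scale, the two fitted 7B recomputation curves in [1] have $\kappa<2$ up to 8,192 tokens. Part (ii) concerns the sharded benchmark. It does not show that $e$ is necessary in Theorem 3.

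### B. RQ2: what can be guaranteed when memory is priced?

In *hierarchical facility location with multipliers*, facilities and clients lie in a metric space. Client $j$ needs the root path of a node $b_j$ in a tree with node weights $\sigma_b\ge0$. Facility $h$ pays $\lambda_h\ge0$ times the weight of the union of its clients' paths. The objective is the sum of these payments and the clients' distances to their facilities.

**Theorem 5 (Priced memory).** *Metric hierarchical facility location with arbitrary multipliers has a randomized polynomial-time algorithm whose expected cost is $O(1)$ times the optimum.*

*Proof.* Merge colocated points, keeping the cheapest facility at each, and treat all points as workers. If only one point remains, the problem is trivial. Otherwise minimize
$$\sum_{h,b}\lambda_h\sigma_bx_b(h)+\sum_j\int_0^{\mathrm{diam}(\mathcal M)}\big[1-x_{b_j}(B(j,y))\big]_+\,dy.$$
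The variables lie in $[0,1]$ and vanish outside the facilities. The constraints are $x_b\le x_{\mathrm{par}(b)}$ and $x_{b_j}(\mathcal M)\ge1$. This is a linear relaxation of the problem. Call its two terms $F^*$ and $C^*$ at an optimum.

Take $L=2$ and $A_h=\{b:x_b(h)\ge\theta_h\}$, with independent uniform $\theta_h\in(0,1]$. Build the draft of Section III-C. Client $j$ contributes at least $r_{b_j}(j)/2$ to $C^*$. By Lemma 3, any way of realizing the draft has expected connection cost at most $20K^2C^*$.

Let $\pi_v$ be the smallest multiplier of a facility in $B_v$. It does not increase from parent to child, and $\pi_v\le\sum_h\lambda_h\nu_v(h)$. By (4),
$$\mathbb E\sum_v\sigma_{b(v)}\pi_v\le3F^*.$$

In each tree, consider each nonempty class $\{v:2^i\le\pi_v<2^{i+1}\}$, for $i\in\mathbb Z$. Take the cheapest facility in the smallest region of that class. Store there the labels of all copies of the tree with $\pi_v\ge2^i$, which form an ancestor-closed set. If some copies have $\pi_v=0$, store the whole tree at a free facility in the smallest of their regions.

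Regions within a tree are nested, so this realizes the draft. Copy $v$ is charged at most
$$\sigma_{b(v)}\sum_{i:\,2^i\le\pi_v}2^{i+1}\le4\,\sigma_{b(v)}\pi_v.$$
The expected total is at most $12F^*+20K^2C^*$, and $K$ is an absolute constant for $L=2$. ∎

## VI. Related Work

Table I compares the closest guarantees.

**Table I. Scope of placement guarantees.**

| Work | Objects and network | Objective | Factor | Memory |
|---|---|---|---|---|
| PrefixPlace [1] | Prefix tree, arbitrary costs | Saving | $1/2$ | Exact budgets |
| Data placement [5], [6] | Independent objects, metric | Cost | $O(1)$ | Exact for equal sizes, otherwise one extra object [5] |
| Svitkina–Tardos [9] | Tree, metric | Cost | $4.237+\varepsilon$ | Equal prices |
| Abbasi et al. [10] | Submodular, metric | Cost | $O(\log\log\#\text{clients})$ | Arbitrary multipliers |
| **Theorem 3** | Prefix tree, metric | Cost | $O_\varepsilon(1)$ | $(e+\varepsilon)k_h+O_\varepsilon(D)$ |
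| **Theorem 5** | Tree, metric | Cost | $O(1)$ in expectation | Arbitrary multipliers |

**Prefix reuse and placement.** The model and the dynamic program behind Lemma 1 are due to Wang and Buyya [1]. They also prove strong NP-hardness and ask for online placement with regret guarantees. Corollary 1 answers an approximate, memory-augmented version of that question. Zhang [7] bounds the recomputation penalty of prefix closure for eviction in a single cache, where it vanishes for equal block costs. Theorem 4 shows that in a network a memory penalty remains even then.

**Data placement and facility location.** Baev, Rajaraman, and Swamy [5] give constant factors for independent objects, and Etesami [6] obtains $1+2e$ for equal sizes. The integral form of our fractional cost also appears in [6]. Shmoys, Swamy, and Levi [8] handle two-level installation costs under an ordering assumption. Svitkina and Tardos [9] handle any depth with identical costs, by local search. Elmachtoub, Natura, and Neuwohner [11] show that the doubly logarithmic bound of [10] is optimal for general submodular costs in the value-oracle model. Theorem 5 therefore cannot extend to that generality. The guarantees of [8]–[10] do not cover per-facility budgets.

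**Optimization tools.** Filtering to balls of large fractional mass, and charging disjoint balls, are classical [12]. Sampling from a relaxation before repairing the remaining clients is also the outline of [10], where the repair uses a tree embedding. Our graphs $G_{b,i}$ resemble those of robust single-linkage clustering [18]. Randomly shifted geometric growth, and the constant $e$ in both bounds, come from online bidding [19]. The new ingredients are the passage of holders from anchors to islands (Lemmas 2 and 3) and the splitting that turns the expected factor $e$ into a bound for every worker (Lemma 5).

## VII. Conclusions and Future Work

Under metric transfer costs, prefix-complete placement admits a constant-factor approximation of the materialization cost with memory $(e+\varepsilon)k_h+O_\varepsilon(D)$. Some memory factor above one is necessary unless P = NP. Against sharded placements, under the assumptions of Theorem 4, the factor $e$ is exact.

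Against the prefix-complete optimum, the best memory factor achievable in polynomial time lies between $1+\delta$ and $e$ if P ≠ NP, and we have not determined it. Our constants are large, and the additive term is exponential in $1/\varepsilon$, so the results make no claim about practical performance. Extending the guarantee to joint routing and placement under load limits also remains open.
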